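\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\rmax}{r_{\max}}
\newcommand{\wmax}{w_{\max}}

\title{Regret from Critical Steps: A Short Proof of the GPO Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resetting a language model to an intermediate reasoning step is a useful way to direct
reinforcement learning. Guided Pivotal Optimization (GPO), due to Yu, Cheng, Wu and Xing, selects
this step by its advantage. Its main theorem is a regret bound, originally derived through mirror
descent, a least-squares generalization bound and a change of measure. We prove the theorem in a few
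lines without any of these tools, with probability one and with its second term deleted. This is
possible because the stated inequality is very loose. We therefore also give a short, self-contained
proof of an informative version, in which the same first term bounds the \emph{cumulative} regret up
to an error that vanishes with the number of rollouts. That proof uses Hoeffding's lemma twice and
Cauchy--Schwarz once. Two examples show that the smaller error term displayed in the original
appendix is false.
\end{abstract}

\section{Introduction}

A language model that solves a problem in many steps is usually rewarded only for its final answer.
Resets help to locate the steps responsible for that reward. In GPO~\cite{gpo}, the learner returns
to a step of high advantage and learns from a new continuation. The main guarantee for the
method~\cite[Theorem~5.2]{gpo} says that, with probability $1-\delta$,
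\begin{equation}\label{eq:gpo}
\frac1T\sum_{t=1}^T\bigl(V_0^{\pi^*}(s_0)-V_0^{\pi^t}(s_0)\bigr)
\le \rmax H\sqrt{\frac{T\log|\mathcal A|}{2}}
+CTH\rmax^2\log\Bigl(\frac{TH|\F|}{\delta}\Bigr)\sqrt{\wmax(\gamma)} .
\end{equation}

The argument in Appendix~C.1 of~\cite{gpo} aims at something stronger than~\eqref{eq:gpo}. It omits
the factor $1/T$ on the left, and it divides the last term by the number $K$ of rollouts per round.
We treat the stated theorem and both of these changes, so that our simplification does not depend on
a normalization. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item \textbf{A short proof.} We derive~\eqref{eq:gpo}, for every $C\ge0$ and on every run, from a
telescoping sum and a scalar inequality. With an explicit $C$, the same proof removes the factor
$1/T$ (Theorem~\ref{thm:main}).
\item \textbf{An informative bound.} We bound the cumulative regret by the first term
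of~\eqref{eq:gpo} plus an error of order $K^{-1/2}$. The proof takes about a page and imports no
regret or generalization bound (Theorem~\ref{thm:rate}).
\item \textbf{Limits.} We show that the error is not of order $1/K$, and that its dependence on
$\gamma$ cannot be expressed through $\wmax(\gamma)$ alone (Proposition~\ref{prop:limits}).
\end{itemize}

\section{Related Work}

Our work draws on analyses of policy optimization, of least squares, and of learning with resets.

\textbf{Policy Optimization.}
The standard analysis combines the performance difference identity of Kakade and Langford~\cite{kl}
with an experts algorithm at each state. It goes back to Even-Dar, Kakade and Mansour~\cite{ekm},
was extended to estimated $Q$-functions in~\cite{politex,aklm}, and remains in use~\cite{lmv}.
Theorem~\ref{thm:main} needs only the identity. Theorem~\ref{thm:rate} keeps the standard
decomposition, and its policy step is the classical analysis of exponential weights by Hoeffding's
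lemma~\cite[Theorem~2.2]{cbl}.

\textbf{Least-Squares Regression.}
Yu et al.\ quote a generalization bound of Song et al.~\cite{song}, whose proof uses Freedman's
inequality. We instead bound one exponential moment of the excess loss. This idea comes from density
estimation~\cite{bc,zhang}. Van Erven et al.~\cite{erven} develop it as the \emph{central
condition}, including for squared loss with sub-Gaussian noise.

\textbf{Learning with Resets.}
The closest analysis preceding~\cite{gpo} is that of Chang et al.~\cite{drpo}, who combine resets to
offline data with least squares and mirror descent, and obtain an error of order $K^{-1/2}$.
Samanta et al.~\cite{samanta} study resets to improvable states within conservative policy
iteration, which gives a different kind of guarantee. In offline learning it is known that covering
the optimal policy does not suffice for a method without pessimism~\cite{rashid}. Our first example
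shows that advantage-weighted resets can create the same difficulty.

\section{Preliminaries}

\textbf{Markov decision process.}
We consider an MDP with steps $h=0,\dots,H-1$, a countable state space, and an action set
$\mathcal A$ of size $n\ge2$. (With one action the regret is zero.) Transitions and rewards may be
random. Episodes start at $s_0$; for a random prompt, average all values over $s_0$. In the
\emph{reasoning MDP} of~\cite{gpo}, states are prefixes and the only reward is a function of the
completed response.

For policies $\pi^1,\dots,\pi^T$, write $V_h^t$, $Q_h^t$ and $A_h^t=Q_h^t-V_h^t$ for the value,
action-value and advantage functions of $\pi^t$, with $V_H^t=0$. Let $d_h^*$ be the law of
$(s_h,a_h)$ under an optimal policy $\pi^*$. For a measure $\rho$ on state--action pairs, put
$\rho(s)=\sum_a\rho(s,a)$ and $\|g\|_\rho^2=\sum_{s,a}\rho(s,a)g(s,a)^2$.

\textbf{Regret.}
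Fix a finite function class $\F$, a bound $\rmax>0$ and $\delta\in(0,1)$. Logarithms are natural. We
abbreviate
\[
\Reg=\sum_{t=1}^T\bigl(V_0^{\pi^*}(s_0)-V_0^t(s_0)\bigr),\qquad
B_T=\rmax H\sqrt{\frac{T\log n}{2}},\qquad
L=\log\frac{TH|\F|}{\delta}.
\]

\section{Method}\label{sec:method}

We recall the procedure analyzed in~\cite[Appendix~C.1]{gpo}. It has a step size $\eta>0$ and a
temperature $\gamma>0$, and $\pi^1$ is uniform. Round $t$ consists of four operations.
\begin{enumerate}[leftmargin=*]
\item Draw independent reset points $(h,s,a)$ as described below.
\item From each point, take action $a$ and follow $\pi^t$ afresh. Record the return $q$ from step
$h$ onward. Its conditional mean is $Q_h^t(s,a)$.
\item For each $h$, let $\hat Q_h^t$ be any minimizer over $f\in\F$ of $\sum(f(s,a)-q)^2$, summed
over this round's points at step $h$.
\item Set $\pi_h^{t+1}(a\mid s)\propto\pi_h^t(a\mid s)\exp(\eta\hat Q_h^t(s,a))$.
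\end{enumerate}

\textbf{Sampling the Critical Step.}
The pseudocode and the analysis in~\cite{gpo} use different sampling laws, and we cover both. The
\emph{trajectory sampler} of the pseudocode runs $\pi^t$ for $K$ episodes. From each it selects one
step $h$ with probability proportional to $e^{\gamma A_h^t(s_h,a_h)}$. The \emph{step-wise sampler}
of the analysis draws $K$ points for each $h$. Given the state, the action has probability
proportional to $\pi_h^t(a\mid s)e^{\gamma A_h^t(s,a)}$. We allow the state to have any law fixed at
the start of the round.

\textbf{Concentrability.}
Let $\rho_h^t(s,a)$ be the probability that one of the $K$ draws equals $(h,s,a)$, and set
\[
\wmax=\wmax(\gamma)=\sup_{t,h,s,a}\frac{d_h^*(s,a)}{\rho_h^t(s,a)},\qquad 0/0:=0 .
\]
Since $d_h^*$ has mass one and $\rho_h^t$ has mass at most one, $\wmax\ge1$.\footnote{The formula
in~\cite{gpo} normalizes the sampling law separately at each state. Theorem~\ref{thm:main} uses only
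$\wmax\ge1$, which also holds under that convention, as one sees at the state $s_0$.}

\section{Theoretical Analysis}

We state the results here and prove them in Appendix~\ref{app:theory}.

\subsection{The GPO regret bound}

We use Assumption~5.1 of~\cite{gpo}. As in the proof there, the bound applies to all of $\F$.

\begin{assumption}[Bounded $Q$-value]\label{ass}
Every $Q_h^t$ belongs to $\F$, and the functions in $\F$ take values in $[0,\rmax]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following hold on every run.
\begin{enumerate}[label=(\alph*)]
\item $\Reg/T\le B_T$. In particular, \eqref{eq:gpo} holds for every $C\ge0$.
\item $\Reg\le B_T+CTH\rmax^2L\sqrt{\wmax}$ with $C=1/(\rmax\log2)$. Thus $C=3/2$ suffices
whenever $\rmax\ge1$, which includes binary rewards.
\end{enumerate}
\end{theorem}

The proof uses only $0\le Q_h^t\le\rmax$ and ignores how $\pi^2,\dots,\pi^T$ are produced, so it
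also covers PPO updates. The uniform start is used in (a) only when $T\log n<2$, and in (b) only
when $L<\log2$. In (b), $C$ cannot remain bounded as $\rmax\to0$ (Appendix~\ref{app:limits}).

\subsection{A bound that improves with more rollouts}

An inequality that holds for arbitrary updates says nothing about learning. The next one does.

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{ass} holds and that the returns $q$ lie in $[0,\rmax]$. Let
$\eta=\rmax^{-1}\sqrt{8\log(n)/T}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\Reg\le B_T+TH\rmax\sqrt{\frac{3(1+\kappa)\,\wmax L}{K}},
\end{equation}
where $\kappa=e^{\gamma\rmax}$ for the step-wise sampler and $\kappa=e^{3\gamma\rmax}$ for the
trajectory sampler.
\end{theorem}

In the reasoning MDP the condition on returns follows from Assumption~\ref{ass}, because every
return is a value of $Q_{H-1}^t$. For bounded $\kappa$ and $\wmax$, the average regret is
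$O\bigl(\rmax H(\sqrt{\log(n)/T}+\sqrt{L/K})\bigr)$.

\subsection{Limits of the bound}

The estimates displayed in~\cite[Appendix~C.1]{gpo} add up to
\begin{equation}\label{eq:false}
\Reg\le B_T+\frac{CTH\rmax^2L}{K}\sqrt{\wmax}.
\end{equation}
Two steps of that derivation explain the difference from~\eqref{eq:rate}. It uses $\wmax$ to control
the measure $d_h^*(s)\pi_h^t(a\mid s)$ as well as $d_h^*(s,a)$, and it drops the square root of the
mean squared error. Neither step can be repaired.

\begin{proposition}\label{prop:limits}
For either sampler there are instances with $n=|\F|=2$ and $\rmax=1$, satisfying
Assumption~\ref{ass} and having returns in $[0,1]$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $H=2$, $T=16$ and $\gamma=2\log(32K)$, with any $K$ and $\eta$. For a suitable choice
among least-squares minimizers, with probability at least $1/2$ we have $\wmax\le4$ and
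$\Reg>B_T+3$.
\item Fix $\gamma,c,C>0$ and $\delta$. Let $H=1$, $\eta=c/\sqrt T$, and let $K\sim T^{3/4}$ be odd.
Then \eqref{eq:false} fails with probability tending to one as $T\to\infty$.
\end{enumerate}
\end{proposition}

By (a), the factor $\kappa$ in~\eqref{eq:rate} must grow exponentially in $\gamma$. By (b), the rate
$1/K$ fails even if $C$ may depend on $\gamma$.

\section{Discussion and Limitations}

Theorem~\ref{thm:main} has a short proof because \eqref{eq:gpo} is weak, and
Theorem~\ref{thm:rate} is the statement to use in applications. The techniques behind it are known.
The saving is that one elementary lemma replaces both the mirror-descent calculation and the
martingale-based regression bound. That lemma also gives exactly $B_T$, whereas the final expression
in the mirror-descent calculation of~\cite{gpo} evaluates to $2B_T$.

The coefficient $\wmax$ depends on the run and may be large, and we have not optimized the exponent
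in $\kappa$. Yu et al.\ also argue, under further assumptions on the form of the policies, that
raising $\gamma$ lowers $\wmax$. This is not part of their theorem, and we do not claim it.
Proposition~\ref{prop:limits}(a) shows that a small $\wmax$ alone does not ensure small regret. Our
results do not concern their experiments or their separate result on preference optimization.

\section{Conclusion}

The GPO regret bound follows from bounded advantages and a uniform initial policy. A guarantee that
reflects learning needs little more, provided that the resets cover the learner's own actions as
well as the optimal ones.

\begin{thebibliography}{99}\small
\bibitem{gpo} J.~Yu, Z.~Cheng, X.~Wu and X.~Xing. GPO: Learning from critical steps to improve LLM
reasoning. \emph{NeurIPS}, 2025. arXiv:2509.16456.
\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning.
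\emph{ICML}, 2002.
\bibitem{ekm} E.~Even-Dar, S.~Kakade and Y.~Mansour. Online Markov decision processes.
\emph{Mathematics of Operations Research}, 34(3), 2009.
\bibitem{politex} Y.~Abbasi-Yadkori, P.~Bartlett, K.~Bhatia, N.~Lazi\'c, C.~Szepesv\'ari and
G.~Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. \emph{ICML}, 2019.
\bibitem{aklm} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient
methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.
\bibitem{lmv} M.~Q.~Lin, A.~Magd and S.~Vaswani. Provably efficient concave utility reinforcement
learning with linear function approximation. arXiv:2611.34678, 2026.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge
University Press, 2006.
\bibitem{song} Y.~Song, Y.~Zhou, A.~Sekhari, J.~A.~Bagnell, A.~Krishnamurthy and W.~Sun. Hybrid RL:
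Using both offline and online data can make RL efficient. \emph{ICLR}, 2023. arXiv:2210.06718.
\bibitem{bc} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Transactions
on Information Theory}, 37(4), 1991.
\bibitem{zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information
complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.
\bibitem{erven} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid and R.~Williamson. Fast rates in
statistical and online learning. \emph{JMLR}, 16, 2015. arXiv:1507.02592.
\bibitem{drpo} J.~Chang, W.~Zhan, O.~Oertell, K.~Brantley, D.~Misra, J.~Lee and W.~Sun. Dataset
reset policy optimization for RLHF. arXiv:2404.08495, 2024.
\bibitem{samanta} A.~Samanta et al. Credit assignment with resets in language model reasoning.
arXiv:2605.25507, 2026.
\bibitem{rashid} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao and S.~Russell. Bridging offline
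reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.
\end{thebibliography}

\appendix
\section{Theory}\label{app:theory}

\subsection{The GPO regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The advantage $A_h^t(s_h,a_h)$ is the conditional mean of $r_h+V_{h+1}^t(s_{h+1})-V_h^t(s_h)$.
Along a trajectory of $\pi^*$ these terms telescope, giving the identity of~\cite{kl}:
\begin{equation}\label{eq:pd}
V_0^{\pi^*}(s_0)-V_0^t(s_0)=\sum_{h=0}^{H-1}\E_{d_h^*}A_h^t .
\end{equation}
Every advantage is at most $\rmax$. Since $\pi^1$ is uniform, $V_h^1(s)\ge Q_h^1(s,a)/n$, and so
$A_h^1\le(1-1/n)\rmax$. Therefore
\[
\frac{\Reg}{T}\le\rmax H\Bigl(1-\frac1{nT}\Bigr)
\le\rmax H\sqrt{\frac{\log(nT)}2}\le B_T .
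\]
The middle step is Cauchy--Schwarz,
$\bigl(\int_1^m x^{-2}dx\bigr)^2\le\int_1^m x^{-1}dx\int_1^m x^{-3}dx\le\frac12\log m$,
with $m=nT$. The last step is $nT\le n^T$. This proves (a).

If $L\ge\log2$, the second term in (b) is at least $TH\rmax\ge\Reg$. Otherwise $T=1$, and (b)
follows from (a).
\end{proof}

\subsection{A bound that improves with more rollouts}

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem}
If $X\in[0,1]$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for all real $\lambda$.
\end{lemma}

\begin{proof}
The logarithm $\psi(\lambda)$ of the left side has $\psi(0)=\psi'(0)=0$. Its second derivative is
the variance of $X$ under the law reweighted by $e^{\lambda X}$. This is at most $1/4$, since
$|X-1/2|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Dividing the rewards and $\F$ by $\rmax$, and multiplying $\eta$ and $\gamma$ by $\rmax$, changes
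neither the policies nor the sampling laws. So assume $\rmax=1$. Define
$\hat A_h^t(s,a)=\hat Q_h^t(s,a)-\sum_b\pi_h^t(b\mid s)\hat Q_h^t(s,b)$.

\medskip\noindent\textbf{The policy update.}
By Lemma~\ref{lem}, for all $h,s,a$,
\[
\log\frac{\pi_h^{t+1}(a\mid s)}{\pi_h^t(a\mid s)}
=\eta\hat A_h^t(s,a)-\log\E_{b\sim\pi_h^t(\cdot\mid s)}e^{\eta\hat A_h^t(s,b)}
\ge\eta\hat A_h^t(s,a)-\frac{\eta^2}8 .
\]
The left sides sum over $t$ to $\log(n\pi_h^{T+1}(a\mid s))\le\log n$. Hence
\begin{equation}\label{eq:actor}
\sum_{t=1}^T\hat A_h^t(s,a)\le\frac{\log n}{\eta}+\frac{\eta T}8=\sqrt{\frac{T\log n}2}.
\end{equation}

\noindent\textbf{The regression.}
Fix $t$ and $h$, drop these indices, and condition on the earlier rounds. Fix $f\in\F$ and put
$g=f-Q$. For a draw at step $h$, let
\[
D=(Q(s,a)-q)^2-(f(s,a)-q)^2=2g(s,a)\bigl(q-Q(s,a)\bigr)-g(s,a)^2,
\]
and let $D=0$ for a draw at another step. Lemma~\ref{lem} with $\lambda=2g(s,a)$ gives
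\[
\E[e^D\mid h,s,a]\le e^{-g(s,a)^2/2}\le1-g(s,a)^2/3,
\]
because $e^{-x/2}\le(1+x/2)^{-1}\le1-x/3$ on $[0,1]$. Thus $\E e^D\le1-\|g\|_\rho^2/3$. Since
$Q\in\F$, the function $f$ can be a minimizer only if the $K$ independent copies of $D$ have a
nonnegative sum. By Markov's inequality, this has probability at most
$(\E e^D)^K\le e^{-K\|g\|_\rho^2/3}$. Take a union bound over $t$, $h$ and the functions $f$ with
$\|g\|_\rho^2>3L/K$. With probability at least $1-TH|\F|e^{-L}=1-\delta$,
\begin{equation}\label{eq:critic}
\|\hat Q_h^t-Q_h^t\|_{\rho_h^t}^2\le 3L/K\qquad\text{for all }t,h.
\end{equation}

\noindent\textbf{The change of measure.}
Assume \eqref{eq:critic} and $\wmax<\infty$, and again fix $t$ and $h$. Both samplers have the form
$\rho(s,a)=z(s)\pi(a\mid s)u(s,a)$ with $u(s,b)\le\kappa u(s,a)$ for all $a,b$. For the step-wise
sampler, $u=e^{\gamma A}$, and advantages at one state differ by at most one. For the trajectory
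sampler, $u$ has the additional factor
\[
\E_{\pi^t}\Bigl[\Bigl(\sum_{j=0}^{H-1}e^{\gamma A_j^t(s_j,a_j)}\Bigr)^{-1}
\Bigm| s_h=s,\ a_h=a\Bigr]\in\bigl[e^{-\gamma}/H,\ e^{\gamma}/H\bigr].
\]
Averaging over $b\sim\pi(\cdot\mid s)$ gives $\rho(s)\pi(a\mid s)\le\kappa\rho(s,a)$. So the
probability measures $\mu=d_h^*$ and $\nu(s,a)=\mu(s)\pi(a\mid s)$ satisfy $\mu\le\wmax\rho$ and
$\nu\le\kappa\wmax\rho$. By Cauchy--Schwarz on the support of $\rho$,
\begin{equation}\label{eq:transfer}
\E_\mu[A-\hat A]=\sum_{s,a}(\mu-\nu)(Q-\hat Q)
\le\Bigl(\sum_{s,a}\frac{\mu^2+\nu^2}{\rho}\Bigr)^{1/2}\|Q-\hat Q\|_\rho
\le\sqrt{\frac{3(1+\kappa)\wmax L}{K}} .
\end{equation}
Finally, sum \eqref{eq:pd} over $t$, write $A=\hat A+(A-\hat A)$, and apply \eqref{eq:actor}
and~\eqref{eq:transfer}.
\end{proof}

\subsection{Limits of the bound}\label{app:limits}

The proofs above do not use this subsection.

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
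(a) At $s_0$, action~1 pays one and action~2 pays zero. Both lead to an absorbing state $s_1$ with no
reward. Every policy has the same $Q$-function, the indicator of $(s_0,1)$. Let $f$ be the indicator
of the state $s_0$, take $\F=\{Q,f\}$, and break ties in favor of $f$. The step-wise sampler uses
the state $s_h$ at step $h$.

Until $(s_0,2)$ is drawn, $f$ has zero loss and the policy stays uniform. The advantages are then
$\pm1/2$ at $s_0$ and zero at $s_1$. So the sampling probabilities are
\[
\begin{array}{l|ccc}
&\rho_0(s_0,1)&\rho_0(s_0,2)&\rho_1(s_1,a)\\\hline
\text{step-wise}&\ge1/2&(1+e^{\gamma})^{-1}&1/2\\
\text{trajectory}&\ge1/4&\tfrac12(1+e^{\gamma/2})^{-1}&1/4
\end{array}
\]
The probability that $(s_0,2)$ is ever drawn is at most $16Ke^{-\gamma/2}=1/2$. If it is never
drawn, then $\wmax\le4$ and $\Reg=8$, while $B_T=2\sqrt{8\log2}<5$.

(b) Let $T\ge16$ and $\varepsilon=T^{-1/2}$. The two actions have Bernoulli rewards with means
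$Q=(\frac12+\varepsilon,\frac12-\varepsilon)$. Take $\F=\{Q,1-Q\}$. Whichever action is drawn, a
sample favors $Q$ over $1-Q$ with probability $\frac12+\varepsilon$, and the two squared losses
differ by exactly $2\varepsilon$. Least squares is therefore a majority of $K$ independent votes,
with no ties.

Put $\xi_t=1$ if $Q$ wins round $t$, and $\xi_t=-1$ otherwise. The $\xi_t$ are i.i.d. Since
$\varepsilon\sqrt K\to0$, the central limit theorem gives $\E\xi_1\to0$. The log-odds of action~1
under $\pi^t$ are $\Lambda_t=(2c/T)\sum_{i<t}\xi_i$. Hence $|\Lambda_t|\le2c$, so
$\wmax\le e^\gamma(1+e^{2c})$. The right side of~\eqref{eq:false} is thus
$\sqrt{T\log(2)/2}+O(T^{1/4}\log T)$, which is eventually below $0.6\sqrt T$. On the other hand,
$\Reg=\sum_t2\varepsilon/(1+e^{\Lambda_t})$ and $|2/(1+e^x)-1|\le|x|/2$, so
\[
\E\Bigl|\frac{\Reg}{\sqrt T}-1\Bigr|\le\frac1{2T}\sum_{t=1}^T\E|\Lambda_t|
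\le c\bigl(|\E\xi_1|+T^{-1/2}\bigr)\longrightarrow0 .\qedhere
\]
\end{proof}

The second example also explains the constant in Theorem~\ref{thm:main}(b). Fix a large $T$, multiply
the rewards and $\F$ by $\rmax\le1$, and divide $\eta$ by $\rmax$. The law of the policies and the
bound on $\wmax$ are unchanged. With probability close to one, $\Reg-B_T\ge0.3\,\rmax\sqrt T$. This
is linear in $\rmax$, whereas the second term of the bound is quadratic. So $C$ must be of order at
least $1/\rmax$ as $\rmax\to0$.

\end{document}
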